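\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\MMD}{MMD}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof that Haar Averaging Identifies Distributions up to Group Action, with an Application to Kernel Two-Sample Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Giacofci, Meynaoui and Podgorny showed that, when a positive weight is integrable along the orbits of a locally compact $\sigma$-compact group, two probability distributions have the same Haar average exactly when they induce the same law on the orbits. We prove this theorem in a few lines, using only Tonelli's theorem and the invariance of the Haar measure. Both implications come from one fact: the orbit averages of nonnegative functions are exactly the nonnegative invariant functions. The argument holds under weaker assumptions, and it shows directly that the associated invariant kernel separates distributions on the quotient. A small variation covers time shifts on the whole of $L^2(\mathbb R)$, including the zero signal.
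\end{abstract}

\section{Introduction}

Two recordings of one signal rarely start at the same instant, and two pictures of one object rarely have the same orientation. When such transformations form a group $G$ acting on the sample space $\X$, a two-sample test should compare the laws $\Pi_*P$ and $\Pi_*Q$ of the orbits, rather than the laws $P$ and $Q$ of the observations. For compact groups, this can be done by computing the Maximum Mean Discrepancy (MMD) \cite{gretton} with a kernel averaged over the group \cite{haasdonk,mroueh}.

\medskip
Giacofci, Meynaoui and Podgorny \cite{gmp} treat non-compact groups by means of a weight $\rho>0$ whose integral $w$ along the orbits is bounded. Their test compares the Haar averages $S_\lambda P$ and $S_\lambda Q$, and their main theorem \cite[Theorem~1]{gmp} states that
$$S_\lambda P=S_\lambda Q\quad\Longleftrightarrow\quad\Pi_*P=\Pi_*Q.$$
They prove the two implications separately, and most of the work goes into the direct one. After an integrability estimate for $S_\lambda P$, the function $w$ is transferred to a function $\tilde w$ on the quotient, and the weighted measures $\tilde w\,\Pi_*P$ and $\tilde w\,\Pi_*Q$ are shown to be equal. The density $\tilde w$ is then removed by restricting a signed measure to an exhausting sequence of sets. We know of no other written proof of this theorem.

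\medskip
These steps become unnecessary if one first determines the range of the averaging operator on functions. The tool for doing so, dividing a weight by its own orbit integral, is classical. It is how one shows that averaging over a closed subgroup $H$ maps $C_c(G)$ onto $C_c(G/H)$ \cite[Section~2.6]{folland}, and it underlies quotient measures and cut-off functions for proper actions and groupoids; see \cite[Chapter~VII, \S2]{bourbaki} and \cite{crainic}. In the measurable setting, the closest work is that of Kallenberg \cite[Theorem~2.4]{kallenberg}, recalled in \cite[Section~2]{gentner}. For second countable groups, he normalizes the orbit measures in this way and represents every $\sigma$-finite invariant measure as a mixture of them. The ratio $\rho/w$ also appears in \cite[Section~3.3]{gmp}, as a Monte Carlo sampling density, but not in the proofs. Our observation is that the classical surjectivity argument, applied to nonnegative measurable functions, gives the whole theorem, with no need to construct or decompose an invariant measure.

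\medskip
\textbf{Contributions.} This note provides the following.
\begin{itemize}
\item \textbf{One short argument for both implications.} We prove the theorem of \cite{gmp} without integrability estimates, functions on the quotient, signed measures or exhaustion. The sample space is any measurable space, and the weight need not be continuous, bounded or strictly positive.
\item \textbf{A direct route to the invariant kernel.} The same identity shows that the invariant MMD vanishes exactly when $\Pi_*P=\Pi_*Q$. In \cite{gmp}, this conclusion combines the theorem with four propositions and a corollary.
\item \textbf{A weight vanishing on one orbit.} Both results persist when $w$ vanishes on a single orbit. This case occurs for time shifts of aperiodic signals.
\end{itemize}

\medskip
\textbf{Organization of the paper.} Section~\ref{sec:background} fixes the notation. Section~\ref{sec:results} states the results and applies them to time shifts. All proofs are in Section~\ref{sec:proofs}. The proof of the main theorem, in Section~\ref{sec:proof-main}, relies on no auxiliary statement.

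\section{Background}
\label{sec:background}

\subsection{Kernel mean embeddings}

This subsection is not needed for the main theorem. Let $(\X,\mathcal A)$ be a measurable space and let $k$ be a jointly measurable positive definite kernel on $\X$, with reproducing kernel Hilbert space $\mathcal H_k$. We use the following standard fact \cite[Section~2.1]{ziegel}. If $\mu$ is a finite signed measure with $\int\sqrt{k(x,x)}\dd|\mu|(x)<\infty$, then its mean embedding $m(\mu):=\int k(\cdot,x)\dd\mu(x)$ lies in $\mathcal H_k$, and any two such measures satisfy
\begin{equation}
\label{eq:embedding}
\langle m(\mu),m(\mu')\rangle_{\mathcal H_k}=\int_\X\!\int_\X k(x,y)\dd\mu(x)\dd\mu'(y).
\end{equation}
For two probability measures of this kind, $\MMD_k(P,Q):=\|m(P)-m(Q)\|_{\mathcal H_k}$, so that
\begin{equation}
\label{eq:mmd}
\MMD_k^2(P,Q)=\iint k\dd P\dd P+\iint k\dd Q\dd Q-2\iint k\dd P\dd Q.
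\end{equation}
A bounded kernel is \emph{characteristic on finite signed measures} if $m$ is injective on these measures. Gaussian kernels on a separable Hilbert space have this property \cite[Theorem~3.1 and Corollary~3.2]{ziegel}.

\subsection{Group actions}

\textbf{Haar measure.} Throughout, $G$ is a locally compact $\sigma$-compact Hausdorff group and $\lambda$ is a right Haar measure. We use only that $\lambda$ is nonzero, $\sigma$-finite and invariant under the maps $g\mapsto gh$. The groups in \cite{gmp} are assumed unimodular, so the Haar measure used there is of this kind.

\medskip
\textbf{Orbits and averages.} Let $\varphi:(g,x)\mapsto\varphi_g(x)$ be a left action of $G$ on $\X$, measurable for the product $\sigma$-algebra on $G\times\X$. The map $\Pi:\X\to\X/G$ sends a point to its orbit. As in \cite{gmp}, a set $B\subseteq\X/G$ is measurable when $\Pi^{-1}(B)\in\mathcal A$. The Haar average of a probability measure $P$ on $\X$ is
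$$S_\lambda P:=\int_G(\varphi_g)_*P\dd\lambda(g),$$
that is, the image of $\lambda\otimes P$ under $\varphi$.

\section{Identifying distributions up to group actions}
\label{sec:results}

\subsection{Weights and averaged measures}

Let $\rho:\X\to[0,\infty)$ be measurable. Our only assumption is that
\begin{equation}
\label{eq:W}
0<w(x):=\int_G\rho(\varphi_g(x))\dd\lambda(g)<\infty\qquad\text{for all }x\in\X.
\tag{W}
\end{equation}

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:W}. For all probability measures $P$ and $Q$ on $\X$,
$$S_\lambda P=S_\lambda Q\quad\Longleftrightarrow\quad\Pi_*P=\Pi_*Q.$$
\end{theorem}

This contains \cite[Theorem~1]{gmp}. There, $\rho$ is strictly positive, which gives $w>0$, and the hypothesis written $\lambda\in\mathcal M^\rho(G)$ means that $\sup_x w(x)<\infty$. The other assumptions of \cite{gmp}, namely that $\X$ is Polish, that $G$ is unimodular and that $\rho$ and the base kernel are continuous and bounded, are not needed.

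\begin{remark}
On a non-unimodular group, the right Haar measure cannot be replaced by a left one $\lambda_l$. Indeed, let $G$ act on itself by left multiplication. There is a single orbit, but the measure $S_{\lambda_l}\delta_h:A\mapsto\lambda_l(Ah^{-1})$ depends on $h$.
\end{remark}

\subsection{Invariant kernels}

Let $k$ be a bounded, jointly measurable and positive definite kernel on $\X$. The test of \cite{gmp} is based on
$$k^\rho_\lambda(x,y):=\int_G\!\int_G\rho(\varphi_g(x))\,k(\varphi_g(x),\varphi_h(y))\,\rho(\varphi_h(y))\dd\lambda(g)\dd\lambda(h).$$
The integral converges absolutely, with $|k^\rho_\lambda(x,y)|\le\|k\|_\infty w(x)w(y)$. It is jointly measurable by Fubini's theorem, and by right invariance it depends only on the orbits of $x$ and $y$.

\begin{cor}
\label{cor:kernel}
Assume \eqref{eq:W}, and let $k$ be characteristic on finite signed measures. Then $k^\rho_\lambda$ is positive definite and, for all probability measures $P$ and $Q$ under which $w$ is integrable,
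$$\MMD_{k^\rho_\lambda}(P,Q)=0\quad\Longleftrightarrow\quad\Pi_*P=\Pi_*Q.$$
\end{cor}

When $w$ is bounded, as in \cite{gmp}, this applies to all $P$ and $Q$. Moreover, the mass of one orbit can be deduced from the mass of its complement, so the weight may ignore that orbit.

\begin{prop}
\label{prop:orbit}
Theorem~\ref{thm:main} and Corollary~\ref{cor:kernel} remain true if \eqref{eq:W} is replaced by the assumption that $w$ is finite everywhere and $\{w=0\}$ is a single orbit.
\end{prop}

\subsection{Application to functional data}

\textbf{Time shifts of aperiodic signals.} Let $G=\mathbb R$ act on $\X=L^2(\mathbb R)$ by $\varphi_\tau(x)=x(\cdot-\tau)$, and let $k$ be a Gaussian kernel. For $c>0$, the weight proposed in \cite[Section~3.3]{gmp} and its orbit integral are
$$\rho(x)=\int_{\mathbb R}x^2(t)\,e^{-t^2/(2c^2)}\dd t,\qquad w(x)=c\sqrt{2\pi}\,\|x\|_2^2,$$
the second formula being a consequence of Tonelli's theorem. In \cite{gmp}, the signals are restricted to a ball centered at $0$, on which $w$ is bounded. However, $\rho(0)=0$, so this weight is not strictly positive. No other weight would satisfy \eqref{eq:W}, since the zero signal is a fixed point and hence $w(0)$ is always $0$ or $\infty$.

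Proposition~\ref{prop:orbit} does apply, because $\{w=0\}=\{0\}$. Thus $\MMD_{k^\rho_\lambda}(P,Q)=0$ is equivalent to $\Pi_*P=\Pi_*Q$ for all distributions on $L^2(\mathbb R)$ with a finite second moment, even if they have unbounded support or an atom at $0$.

\section{Proofs}
\label{sec:proofs}

We use the convention $0\cdot\infty=0$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Let $\F$ be the set of measurable functions $\X\to[0,\infty]$, and let $\F^G$ consist of those that are constant on orbits. For $f\in\F$, put $Tf(x):=\int_G f(\varphi_g(x))\dd\lambda(g)$. By Tonelli's theorem, $Tf\in\F$ and $\int f\dd(S_\lambda P)=\int Tf\dd P$.

Right invariance gives $Tf(\varphi_h(x))=\int_G f(\varphi_{gh}(x))\dd\lambda(g)=Tf(x)$, so $Tf\in\F^G$. In particular, $w=T\rho\in\F^G$. Hence, for any $u\in\F^G$, the factor $u/w$ is constant on orbits and comes out of the integral:
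\begin{equation}
\label{eq:key}
T\Big(\frac uw\,\rho\Big)=\frac uw\,T\rho=u.
\end{equation}
Therefore $T(\F)=\F^G$, and
\begin{align*}
S_\lambda P=S_\lambda Q
&\iff\int Tf\dd P=\int Tf\dd Q\quad\text{for all }f\in\F\\
&\iff\int u\dd P=\int u\dd Q\quad\text{for all }u\in\F^G\\
&\iff\Pi_*P=\Pi_*Q.
\end{align*}
The last step only unfolds the definitions: $\Pi_*P=\Pi_*Q$ says that $P$ and $Q$ agree on the $\sigma$-algebra $\mathcal I$ of measurable unions of orbits, and $\F^G$ is the set of $\mathcal I$-measurable functions $\X\to[0,\infty]$. \qed

\subsection{Proof of Corollary~\ref{cor:kernel}}

Let $\mu_P$ be the measure with density $\rho$ with respect to $S_\lambda P$, and define $\mu_Q$ likewise. Then
\begin{equation}
\label{eq:muP}
\int f\dd\mu_P=\int T(f\rho)\dd P\qquad\text{for all }f\in\F.
\end{equation}
In particular, $\mu_P$ has finite mass $\int w\dd P$. Since $k$ is bounded, Fubini's theorem and \eqref{eq:embedding} give
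$$\iint k^\rho_\lambda\dd P\dd Q=\iint k\dd\mu_P\dd\mu_Q=\langle m(\mu_P),m(\mu_Q)\rangle_{\mathcal H_k}.$$
For Dirac masses, this writes $k^\rho_\lambda(x,y)$ as an inner product, so $k^\rho_\lambda$ is positive definite. Its MMD is defined because $k^\rho_\lambda(x,x)\le\|k\|_\infty w(x)^2$, and \eqref{eq:mmd} yields
$$\MMD_{k^\rho_\lambda}(P,Q)=\|m(\mu_P)-m(\mu_Q)\|_{\mathcal H_k}.$$
By the assumption on $k$, this vanishes if and only if $\mu_P=\mu_Q$. By \eqref{eq:key}, the functions $T(f\rho)$ in \eqref{eq:muP} range over all of $\F^G$. Hence $\mu_P=\mu_Q$ if and only if $\Pi_*P=\Pi_*Q$. \qed

\subsection{Proof of Proposition~\ref{prop:orbit}}

The positivity of $w$ was used only in \eqref{eq:key}. With $\mu_P$ and $\mu_Q$ defined by \eqref{eq:muP}, finite or not, we therefore still have
$$\Pi_*P=\Pi_*Q\ \Longrightarrow\ S_\lambda P=S_\lambda Q\ \Longrightarrow\ \mu_P=\mu_Q.$$
In the setting of Corollary~\ref{cor:kernel}, the kernel $k^\rho_\lambda$ is still positive definite and the last equality is still equivalent to $\MMD_{k^\rho_\lambda}(P,Q)=0$.

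It remains to show that $\mu_P=\mu_Q$ implies $P(E)=Q(E)$ for every $E\in\mathcal I$. One of the sets $E$ and $\X\setminus E$ is disjoint from the orbit $\{w=0\}$. Since $P$ and $Q$ have mass one, we may assume that it is $E$. Let $f=1/w$ on $E$ and $f=0$ elsewhere. Then $f\in\F^G$, so $T(f\rho)=fw=\mathbf 1_E$, and \eqref{eq:muP} gives $P(E)=\int f\dd\mu_P=\int f\dd\mu_Q=Q(E)$. \qed

\end{document}
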